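# The Limits of Approximate Oracles in Online Learning of Eigenvectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Garber, Hazan and Ma (2015) reduce the online eigenvector problem to the offline one: a single approximate eigenvector computation per round gives regret $\tilde O(\sqrt{nT})$ in dimension $n$ over $T$ rounds. We ask how far any such black-box reduction can go. Our learner sees the data only through an oracle, which returns the leading eigenpair of any linear combination of past matrices plus any perturbation, with worst-case relative error $\rho$.

We prove that every randomized learner of this kind suffers regret at least $T/2$ unless it makes $\tilde\Omega(\rho n)$ calls. This is tight for constant average regret: for fixed $\gamma$, regret $\gamma T$ is attainable with $\tilde O(1+\rho n)$ calls, provided that $\rho\le c_\gamma/\log^2 n$ and $T\ge C_\gamma\log n$. For learners that query the perturbed cumulative matrix once per round with constant additive error, we also prove a regret lower bound of $\tilde\Omega(\min\{T,\sqrt n+n^{1/8}\sqrt T\})$, for all horizons up to $e^{\Omega(n)}$.

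## 1. Introduction

In the online eigenvector problem a learner picks a unit vector $x_t\in\mathbb R^n$ on each round and earns $x_t^\top A_tx_t$, for a matrix $A_t$ that it does not know in advance. It competes with the leading eigenvector of $\sum_tA_t$. Matrix multiplicative weights has regret $O(\sqrt{T\log n})$, but needs a full eigendecomposition per round. Since leading eigenvectors are much cheaper, one would like to reach similar regret by calling an eigenvector solver as a black box. Three lines of work bear on this goal.

**Oracle-based Algorithms** Garber, Hazan and Ma (2015) run Follow the Perturbed Leader (Kalai & Vempala, 2005) with a Gaussian rank-one perturbation. They obtain regret $\tilde O(\sqrt{nT})$, and show that an approximate solver suffices. Online Frank-Wolfe (Hazan & Kale, 2012) builds its perturbations from the solver's earlier answers, and has regret $O(\sqrt n\,T^{3/4})$. Dense Gaussian perturbations give $\tilde O(n^{1/4}\sqrt T)$ for rank-one gains (Dwork et al., 2014; Kotłowski & Warmuth, 2015). All of these bounds are polynomial in $n$.

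**Algorithms Based on Matrix-Vector Products** Allen-Zhu & Li (2017) and Carmon et al. (2019) make the dependence on $n$ logarithmic by applying a matrix function to random vectors. Buzaglo et al. (2026) obtain regret $O(\sqrt{T\log n\log T})$ with one matrix-vector product per round. These methods multiply the data by vectors directly, so they leave the power of black-box reductions undetermined.

**Lower Bounds for Oracles** Hazan & Koren (2016) show that learning with $N$ experts and an optimization oracle takes time $\tilde\Omega(\sqrt N)$. Their oracle accepts only mixtures of the adversary's loss functions. If arbitrary perturbations are allowed, the experts problem becomes easy (Subsection 2.1). Recent lower bounds for projection-free learning (Weibel et al., 2026; Sinha, 2026; Aggarwal, 2026) construct a hard decision set, whereas ours is fixed and known. We know of no earlier lower bound for an eigenvector oracle with adaptively chosen perturbations.

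### 1.1. Our Results

Our main result, Theorem 1, concerns learners whose only access to the data is an eigenvector oracle of relative accuracy $\rho$. If such a learner makes $K$ calls in total and $K\ln(2K)\le c\rho n$, then its worst-case regret is at least $T/2$. The learner may randomize, keep unlimited memory, combine past matrices with arbitrary coefficients, and choose perturbations of any rank and norm. Hence polynomial dependence on $n$ is unavoidable whenever $K$ and $1/\rho$ are polynomial in $T$.

The proof turns the rank-one perturbation of Garber et al. against the learner. Theorem 2 shows that once a Gaussian rank-one term has been added to an arbitrary matrix, many slightly weaker ones barely move the top eigenvalue. An approximate oracle may therefore ignore them.

Theorem 3 treats long horizons. With one query per round to the perturbed cumulative matrix, and constant additive error, the regret is $\tilde\Omega(\min\{T,\sqrt n+n^{1/8}\sqrt T\})$ for all $T\le e^{cn}$.

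Theorem 4 gives an algorithm that matches Theorem 1 up to logarithmic factors, in the regime of Table 1.

| Method | Access to the data | Calls for regret $\gamma T$ |
|---|---|---|
| Hazan & Kale (2012) | exact oracle | $n^2$ |
| Garber et al. (2015) | oracle, $\rho\approx1/n$ | $n$ |
| Buzaglo et al. (2026) | exact matrix-vector products | $1$ |
| Theorem 1, every learner | oracle, $\rho\le1$ | at least $\rho n$ |
| Theorem 4 | oracle, $\rho\le c_\gamma/\log^2n$ | $1+\rho n$ |

*Table 1.* Total number of calls for a fixed $\gamma<1/2$, without constants and logarithmic factors. Each upper bound is taken at the first horizon where it gives regret $\gamma T$. The lower bound holds at every horizon.

Both lower bounds use worst-case oracle errors and gain matrices of growing rank. We do not determine the optimal dependence on $\gamma$, and we do not claim that the exponents in Theorem 3 are optimal.

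## 2. Notation and Problem Setting

Let $\mathbb S_n$ be the real symmetric $n\times n$ matrices, with $n\ge2$, and let $\lambda_1$ be the largest eigenvalue. The spectral, Frobenius and Schatten-$r$ norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_r$, and $A\bullet B=\operatorname{Tr}(AB)$. The letters $c,C$ denote positive universal constants. A *spike* is a vector in $\mathbb R^n$ with independent $\mathcal N(0,1/n)$ entries.

An oblivious adversary fixes $A_1,\dots,A_T$ with $0\preceq A_t\preceq I$. With $S_t=\sum_{s<t}A_s$, the regret is
$$\text{regret}_T=\lambda_1(S_{T+1})-\sum_{t=1}^Tx_t^\top A_tx_t .$$

Before playing $x_t$ the learner may call the oracle, whose answers are its only source of information. A *query* consists of real numbers $\alpha_1,\dots,\alpha_{t-1}$ and a matrix $N\in\mathbb S_n$. Put $D=\sum_{s<t}\alpha_sA_s$. The *answer* is a unit vector $x$ and a number $\ell$. It has *error at most $\epsilon$* if
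$$x^\top(D+N)x\ge\lambda_1(D+N)-\epsilon\qquad\text{and}\qquad|\ell-\lambda_1(D+N)|\le\epsilon .$$

An oracle has *relative accuracy $\rho$* if every answer has error at most $\rho\|D\|$. This tolerance does not grow with $N$, which only strengthens the lower bound. A query is *cumulative* if $D=S_t$. An oracle for cumulative queries has *additive accuracy $\epsilon$* if every answer has error at most $\epsilon$. Within its tolerance, an oracle may choose its answers as a function of the sequence and of the queries so far.

We use three standard facts.

**(F1)** (Laurent & Massart, 2000.) Let $R\succeq0$, let $u>0$, and let $w$, of any length, have independent $\mathcal N(0,1/n)$ entries. Each of the following lines holds with probability at least $1-e^{-u}$:
$$n\,w^\top Rw\ge\operatorname{Tr}R-2\sqrt u\,\|R\|_F,$$
$$n\,w^\top Rw\le\operatorname{Tr}R+2\sqrt u\,\|R\|_F+2u\|R\|\le2\operatorname{Tr}R+3u\|R\|.$$

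**(F2)** (Davidson & Szarek, 2001.) Let the columns of $W$ be $m$ independent spikes, and put $a=\sqrt{m/n}+\sqrt{2u/n}$. Then $\|W\|\le1+a$ with probability at least $1-e^{-u}$. In particular $\mathbb E\|W\|^2=O(1+m/n)$. If $m\le n$, the smallest singular value is at least $1-a$ with the same probability.

**(F3)** (Slepian, 1962.) Let $(X_i)$ and $(Y_i)$ be countable centered Gaussian families with $\mathbb EX_i^2=\mathbb EY_i^2$ and $\mathbb EX_iX_j\ge\mathbb EY_iY_j$. Then $\Pr(\exists i:X_i>t_i)\le\Pr(\exists i:Y_i>t_i)$ for all real $t_i$.

### 2.1. The Diagonal Case

For diagonal matrices, one call per round suffices at an accuracy independent of $n$. Let $\eta=\sqrt{\ln(n)/T}$, and query $S_t+\eta^{-1}\operatorname{diag}(\xi)$ with independent standard Gumbel variables $\xi_i$. As is well known, the exact leader follows the exponential weights distribution, and so has regret $O(\sqrt{T\ln n})$.

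The probability that coordinate $i$ leads by more than $1$ is at least $e^{-\eta}$ times the probability that it leads. So the eigengap exceeds $1$ with probability at least $1-\eta$. In that case an answer with error $\epsilon$ puts squared mass at most $\epsilon$ outside the leader. Playing the answer therefore costs at most $\eta+\epsilon$ more per round, and $\epsilon=T^{-1/2}$ is enough. The lower bounds below thus have no analogue for experts.

## 3. A Lower Bound on the Number of Calls via Matrix Perturbation Theory

Our main result is the following.

**Theorem 1.** *Let $0<\rho\le1$, and let $K,T\ge1$ be integers with $K\ln(2K)\le c\rho n$. For every randomized learner that makes at most $K$ calls, there are a sequence of matrices of rank at most $10K$ and an oracle of relative accuracy $\rho$ for which $\mathbb E[\text{regret}_T]\ge T/2$.*

The hard sequence is a sum of spikes with slowly decreasing weights, which stop earning one after another, heaviest first. Each call exposes one more spike, and almost always too late to be useful. Revealing an instance one element per call is the resisting-oracle idea of Nemirovski & Yudin (1983), and leaders that expire once found appear in Hazan & Koren (2016). The new difficulty is to show that no perturbation can force the oracle to reveal more. The next theorem does this.

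**Theorem 2.** *Let $B\in\mathbb S_n$, and let $w_0,\dots,w_m$ be independent spikes. Let $0\le c_j\le1-\Delta_j$ with $\Delta_j>0$, and put $\Delta=\min_j\Delta_j$. For every $u\ge1$, with probability at least $1-6e^{-u}$,*
$$\lambda_1\Big(B+w_0w_0^\top+\sum_{j=1}^mc_jw_jw_j^\top\Big)\le\lambda_1(B+w_0w_0^\top)+\frac1n\Big(4\sum_{j=1}^m\frac1{\Delta_j}+\frac{38u}{\Delta}\Big).$$

For a fixed number of spikes and a convergent spectrum, it is known that the limiting top eigenvalue depends only on the strongest spike (Baik et al., 2005; Benaych-Georges & Nadakuditi, 2011). Here the learner chooses $B$, so we need a bound that is uniform in $B$ and allows $m$ to grow. The example $B=0$, $c_j=1/2$ shows that the order $m/n$ cannot be improved.

We reduce Theorem 2 to a statement about two spikes, which is proved in Appendix A.

**Lemma 1.** *Let $B\in\mathbb S_n$, let $w_0,g$ be independent spikes, and put $B_0=B+w_0w_0^\top$ and $\Lambda=\lambda_1(B_0)$. For $\delta>0$ and $u\ge1$, with probability at least $1-2e^{-u}$,*
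$$g^\top\big((\Lambda+\delta)I-B_0\big)^{-1}g\le1+\frac{16u}{n\delta}.$$

*Proof of Theorem 2.* By monotonicity we may raise $c_j$ to $1/(1+\Delta_j)$. Condition on $w_0$, and let $W=(w_1,\dots,w_m)$. The left side of the claim then equals
$$\max_{\|x\|=1,\ y\in\mathbb R^m}\ 2x^\top Wy+\psi(x,y),\qquad\psi(x,y)=x^\top B_0x-\sum_j(1+\Delta_j)y_j^2 .$$

We use the pair of processes from Gordon (1985). Let $g\in\mathbb R^n$, $h\in\mathbb R^m$ and $\xi\in\mathbb R$ have fresh independent $\mathcal N(0,1/n)$ entries, and set
$$X_{x,y}=x^\top Wy+\xi\|y\|,\qquad Y_{x,y}=\|y\|\,g^\top x+h^\top y .$$
Then
$$\mathbb EX_{x,y}X_{x',y'}-\mathbb EY_{x,y}Y_{x',y'}=\tfrac1n(1-x^\top x')(\|y\|\|y'\|-y^\top y')\ge0,$$
with equality when the indices coincide. Apply (F3) on a countable dense set of indices. Since $\xi\ge0$ with probability $1/2$, independently of $W$, for every $\theta$ we get
$$\Pr\big(\max(2x^\top Wy+\psi)>\Lambda+\theta\big)\le2\Pr\big(\max(2Y_{x,y}+\psi)>\Lambda+\theta\big).\tag1$$
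This remains true after averaging over $w_0$.

Now use $\Delta_j\ge\Delta/2+\Delta_j/2$, and maximize the two resulting parts separately:
$$\max(2Y_{x,y}+\psi)\le\lambda_1\Big(B_0+\frac{gg^\top}{1+\Delta/2}\Big)+\sum_j\frac{2h_j^2}{\Delta_j}.$$
Take $\delta=32u/(n\Delta)$ in Lemma 1. Its conclusion then says that $gg^\top/(1+\Delta/2)\preceq(\Lambda+\delta)I-B_0$, so the first term is at most $\Lambda+\delta$. By (F1), the second term is at most $(4\sum_j\Delta_j^{-1}+6u/\Delta)/n$ with probability at least $1-e^{-u}$. Both bounds hold with probability at least $1-3e^{-u}$, and (1) completes the proof. $\square$

*Proof of Theorem 1.* Let $M=10K$, and let $w_1,\dots,w_M$ be independent spikes. Define
$$A_t=\sum_{j=a_t}^M\beta_jw_jw_j^\top,\qquad a_t=\Big\lceil\frac{tM}T\Big\rceil,\qquad\beta_j=0.9\Big(1-\frac j{10M}\Big),$$
and put $a_0=1$. Let $\mathcal G$ be the event that all squared singular values of $(w_1,\dots,w_M)$ lie in $[0.9,1.1]$. If $c$ is small enough, then $M/n\le0.01$, and $\Pr(\mathcal G)\ge0.99$ by (F2). On $\mathcal G$ we have $0\preceq A_t\preceq I$ and
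$$\lambda_1(S_{T+1})\ge T\beta_M\|w_M\|^2\ge0.729\,T.\tag2$$

**An ideal game.** The oracle keeps a counter $p$, initially $0$. The spikes $w_j$ with $j\le p$ are called *exposed*. At the start of round $t$ it sets $p\leftarrow\max\{p,a_{t-1}-1\}$.

A query has $D=\sum_jd_jw_jw_j^\top$, where the $d_j$ depend only on $\alpha$. The oracle increases $p$ by one and returns the exact leading eigenpair $(x,\ell)$ of the truncated matrix
$$N+\sum_{j\le\min\{p,M\}}d_jw_jw_j^\top ,$$
breaking ties by a fixed rule. We extend the learner arbitrarily to invalid answers, keeping its budget of $K$ calls. Everything it sees is determined by its random bits and the exposed spikes. Conditioned on these, the other spikes remain independent spikes.

**The answers are accurate.** Consider a call on round $t$, with $p$ already increased, and put $\bar\alpha=\sum_{s<t}\alpha_s$. Since $p\ge a_{t-1}$, we have $d_j=\bar\alpha\beta_j$ for all $j\ge p$. The answer is exact if $p\ge M$ or $\bar\alpha=0$. Otherwise let $u=\ln(600K)$, which is at least $1+\ln M$.

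If $\bar\alpha>0$, then $0\le d_{p+i}/d_p\le1-i/(10M)$. The query was chosen before $w_p$ was exposed. So we may apply Theorem 2 with $w_p$ in the role of $w_0$, with $B=(N+\sum_{j<p}d_jw_jw_j^\top)/d_p$, and with $\Delta_i=i/(10M)$. With probability at least $1-6e^{-u}$,
$$\ell\le x^\top(D+N)x\le\lambda_1(D+N)\le\ell+420\,d_pMu/n .$$

If $\bar\alpha<0$, the omitted terms are negative semidefinite and independent of $x$. By (F1), with probability at least $1-e^{-u}$,
$$\ell-|d_p|(2M+3u)/n\le x^\top(D+N)x\le\lambda_1(D+N)\le\ell .$$

On $\mathcal G$ we have $\|D\|\ge0.9\max_j|d_j|$. For small $c$ we also have $420Mu/n\le0.9\rho$. Let $\mathcal E$ be the event that $\mathcal G$ holds and every answer has error at most $\rho\|D\|$. A union bound gives $\Pr(\mathcal E)\ge0.99-6Ke^{-u}=0.98$.

**The learner earns little.** Let $k_t$ be the number of calls on round $t$, and let $p_t$ be the counter when $x_t$ is played. Call round $t$ *blind* if $p_t<a_t$. On a blind round $A_t$ involves only unexposed spikes, so the conditional expected gain is at most $M/n$.

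Unrolling the counter gives $p_t=\max_{1\le s\le t}(a_{s-1}-1+k_s+\dots+k_t)$. Hence, if round $t$ is not blind, some $s\le t$ satisfies
$$k_s+\dots+k_t\ge a_t-a_{s-1}+1\ge(t-s+1)M/T .$$
Take such an interval $[s,t]$ for the last non-blind round, then one for the last non-blind round before $s$, and so on. These intervals are disjoint and cover all non-blind rounds. There are therefore at most $KT/M=T/10$ such rounds. On $\mathcal E$, each of them yields gain at most $1$.

**The real game.** If $\mathcal G$ fails, use zero matrices instead. Let the real oracle give the ideal answer whenever it is within tolerance, and an exact answer otherwise. The two games agree on $\mathcal E$, and the real regret is always at least $-T$. By (2),
$$\mathbb E[\text{regret}_T]\ge(0.98\cdot0.729-0.1-0.01-0.02)\,T>T/2 .$$
Some fixed choice of the spikes achieves at least this average. $\square$

### 3.1. Consequences for Oracle-based Algorithms

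Suppose that $K\le T^a$ and $\rho\ge T^{-a}$ for a constant $a$. Theorem 1 gives regret $T/2$ in a dimension polynomial in $T$. So any guarantee of the form $f(n)T^\beta$ with $\beta<1$ has $f(n)=n^{\Omega(1)}$.

For $T\le n$, Lemma 11 of Garber et al. (2015) allows the solver an additive error of order $\sqrt{n/T}$. An oracle with $\rho$ of order $\sqrt n/T^{3/2}$ meets this requirement. With $K=T$, Theorem 1 applies at $T=\tilde\Theta(n^{3/5})$. Thus, with one call per round to that solver, a guarantee $f(n)\sqrt T$ valid for all $T$ must have $f(n)=\tilde\Omega(n^{3/10})$.

## 4. A Lower Bound for Long Horizons

When $T$ is large, one call per round exceeds the budget in Theorem 1. For cumulative queries, a polynomial factor in $n$ nevertheless persists.

**Theorem 3.** *Let $0<\epsilon\le1$, $q\ge1$ and $T\ge2$. Put $\nu=n/(q\ln(qT))$, and assume $\epsilon\nu\ge C$. For every randomized learner that makes at most $q$ queries per round, all cumulative, there are a sequence and an oracle of additive accuracy $\epsilon$ for which*
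$$\mathbb E[\text{regret}_T]\ge c\min\big\{T,\ \sqrt{\epsilon\nu}+\epsilon^{3/8}\nu^{1/8}\sqrt T\big\}.$$

The adversary grows a steady supply of spikes, so that each call meets a fresh one of height about $b$. Behind such a spike, an off-diagonal term of size $\sigma$ moves the top eigenvalue by only about $\sigma^2/b$. The oracle can therefore conceal the last $\sqrt{\epsilon b}$ steps of a random walk. This has the effect of delayed feedback (Weinberger & Ordentlich, 2002).

*Proof.* We may assume exactly $q$ calls per round. For a large constant $C_1$, set
$$u=\ln(C_1qT^3),\qquad b=\Big\lfloor\tfrac12\min\Big\{T,\sqrt{\tfrac{\epsilon n}{qu}}\Big\}\Big\rfloor,\qquad M=2qb,\qquad\tau=\lceil\sqrt{\epsilon b}\,\rceil .$$
The assumption $\epsilon\nu\ge C$ ensures $b\ge1$. We also have $qb^2u/n\le\epsilon/4$, which gives $M\le n/2$ and $u\le n/4$. Finally, $u\ge2+\ln M$.

**The sequence.** Let $w_1,w_2,\dots$ be independent spikes, and define the heights
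$$h_j(t)=\min\{1,(t-1)/b\}\cdot\max\{0,\ b+t-j/q\}.$$
Put $g_t=0$ for $t\le b$. Split the remaining rounds into epochs of length $\tau$, the last possibly shorter. Within each epoch, let $g_t$ equal one fresh spike. With $e_1$ the first basis vector, let
$$G_t=\sum_{j>qt}\big(h_j(t+1)-h_j(t)\big)\Big(w_jw_j^\top-\frac In\Big)+e_1g_t^\top+g_te_1^\top,\qquad A_t=\frac I2+\frac{G_t}{48}.$$
The sum has at most $M$ nonzero coefficients, all in $[0,2]$. By (F2), $\mathbb E\|G_t\|^2=O(1)$, and $\|G_t\|\le2\cdot3^2+2\cdot3=24$ with probability at least $1-2e^{-u}$. In that case $0\preceq A_t\preceq I$.

Multiplying a query by $48$ turns it into $Q=N'+\sum_{s<t}G_s$, where $N'$ is known to the learner. The tolerance becomes $48\epsilon$.

**An ideal game.** The $p$-th call of the game exposes $w_p$. The spike of an epoch is exposed when that epoch ends. The oracle returns the exact leading eigenpair $(x,\ell)$ of $Q$ with all terms containing unexposed spikes removed.

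If call $p$ occurs on round $t$, the removed part is
$$\sum_{i\ge1}h_{p+i}(t)\,w_{p+i}w_{p+i}^\top+\sigma(e_1g_t^\top+g_te_1^\top),\qquad0\le\sigma\le\tau-1\le\sqrt{\epsilon b}.$$
For $t=1$ it vanishes. For $t>1$ put $h=h_p(t)\in(0,2b]$. Then $h_{p+i}(t)\le h\max\{0,1-i/M\}$.

We take $\sigma=0$ for $t\le b$. For $t>b$ we have $h\ge b$, and so
$$\sigma(e_1g_t^\top+g_te_1^\top)\preceq\frac h2\,g_tg_t^\top+\frac{2\sigma^2}hI\preceq\frac h2\,g_tg_t^\top+2\epsilon I .$$
Apply Theorem 2 with $w_p$ as $w_0$ and $\Delta_i=i/M$ for $i\le M$. For $t>b$, include $g_t$ as one more spike, with gap $1/2$. With probability at least $1-6e^{-u}$,
$$\lambda_1(Q)\le\ell+42\,hMu/n+2\epsilon\le\ell+44\epsilon .$$
Since $x$ is independent of $g_t$, (F1) gives, with probability at least $1-e^{-u}$,
$$x^\top Qx\ge\ell-2\sigma|g_t^\top x|\ge\ell-\sigma^2/b-5bu/n\ge\ell-3\epsilon .$$
When both bounds hold, the answer is within tolerance.

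**The regret.** When $x_t$ is played, $G_t$ involves only unexposed spikes and has mean zero. The expected regret of the ideal game is therefore $\frac1{48}\mathbb E\lambda_1(\sum_tG_t)$.

By Jensen's inequality, dropping independent centered terms cannot increase $\mathbb E\lambda_1$. We use this twice.

- Keep only the term of $w_{qb+1}$, whose final height is at least $b$. This gives $\mathbb E\lambda_1\ge b(1-1/n)\ge b/2$.
- Keep only $e_1z^\top+ze_1^\top$, where $z=\sum_tg_t$. Its top eigenvalue is $\|z\|+e_1^\top z$. Since $\tau\le b\le T/2$, full epochs cover at least $T/4$ rounds. So $z$ is distributed as a spike times a constant that is at least $\sqrt{T\tau}/2$. This gives $\mathbb E\lambda_1\ge\mathbb E\|z\|\ge\sqrt{T\tau}/4$.

Define the real game as in the proof of Theorem 1. It differs from the ideal game with probability at most $9qTe^{-u}=9/(C_1T^2)$. Both regrets have second moment $O(T^2)$. By Cauchy–Schwarz their expectations differ by $O(C_1^{-1/2})$. For large $C_1$, the real expected regret is thus $\Omega(b+\sqrt{T\tau})$.

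If $T$ attains the minimum in the definition of $b$, this is $\Omega(T)$. Otherwise $b=\Omega(\sqrt{\epsilon\nu})$ and $\sqrt\tau\ge(\epsilon b)^{1/4}=\Omega(\epsilon^{3/8}\nu^{1/8})$. Fixing the spikes finishes the proof. $\square$

## 5. A Matching Algorithm

We now show that the threshold $\rho n$ in Theorem 1 is the right one.

**Theorem 4.** *Let $0<\gamma<1$, $T\ge C\gamma^{-2}\ln n$ and $\rho\le c\gamma^4/\ln^2n$. There is a learner that makes*
$$O\big((1+\rho n)\,\gamma^{-7}\ln^5(n/\gamma)\big)$$
*calls, all with $D=\pm S_t$, and has $\mathbb E[\text{regret}_T]\le\gamma T$ for every sequence and every oracle of relative accuracy $\rho$.*

The algorithm runs a block power method once per epoch. Hardt & Price (2014) showed that a block of $k$ random vectors tolerates noise of order $\sqrt{k/n}$, given an eigengap. We need two further ingredients. The oracle must simulate a block product with spectral error $O(\sqrt\rho)$, independent of $k$. The output must also have the right second moment, with no gap assumption.

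---

**Algorithm 1** Epoch Block Power Method

1. Input: $\gamma\le1/3$ and $\rho$. Set $L=\lceil\gamma^{-1}\ln n\rceil$ and $k=\lceil\gamma^{-2}(1+L^2\rho n)\rceil$.
2. Split the rounds into epochs of length $\lfloor\gamma T/L\rfloor$, the last possibly shorter.
3. On the first round $t$ of each epoch, with $S=S_t/T$:
   - Draw $Y\in\mathbb R^{n\times k}$ with independent standard Gaussian entries.
   - Repeat $L$ times: obtain $\hat S$ from Lemma 2, with $P$ the projector onto the column space of $Y$, and set $Y\leftarrow(I+\hat S)Y$.
   - Choose a column of $Y$ with probability proportional to its squared norm. Normalize it, and play it throughout the epoch.

---

The analysis rests on three lemmas, proved in Appendix B. For an epoch that starts on round $t$, write $F=I+S_t/T$ and $X=F^{2L}/\operatorname{Tr}F^{2L}$.

**Lemma 2.** *Let $0\preceq S\preceq I$, let $P$ be an orthogonal projector of rank at most $k$, and let $0<\rho\le1/2$. From $O(k\ln(1/\rho))$ queries of the form $\pm S+N$, answered with error at most $\rho$, one can compute $\hat S$ with $\|(S-\hat S)P\|\le10\sqrt\rho$.*

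**Lemma 3.** *If $10L\sqrt\rho\le\gamma$, the vector $x$ played in an epoch satisfies $|\mathbb E[x^\top Ax]-A\bullet X|=O(\gamma)$ for every fixed $A\in\mathbb S_n$ with $\|A\|\le1$.*

The last lemma is a matrix form of the standard analysis of polynomial weights (Cesa-Bianchi & Lugosi, 2006).

**Lemma 4.** *Let $X_t$ be the matrix $X$ of the epoch that contains round $t$. Then $\sum_tA_t\bullet X_t\ge\lambda_1(S_{T+1})-7\gamma T$.*

*Proof of Theorem 4.* After dividing $\gamma$ by a constant, it suffices to prove regret $O(\gamma T)$ for $\gamma\le1/3$. The hypotheses give $\gamma T/L\ge1$ and $10L\sqrt\rho\le\gamma$. Since $\|S\|\le1$, a call with $D=\pm S_t$ answers a query $\pm S+N$ with error at most $\rho$, after scaling by $T$. Lemmas 3 and 4 now give the regret bound.

If $\rho$ is smaller than $\min\{1/n,\gamma^2/(100L^2)\}$, run the algorithm with that value instead. This at most doubles $1+\rho n$, and ensures $\ln(1/\rho)=O(\ln(n/\gamma))$. There are $O(L/\gamma)$ epochs, and each makes $O(Lk\ln(1/\rho))$ calls. Substituting $L$ and $k$ gives the stated total. $\square$

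## A. Proof of Lemma 1

Let $b_1\ge\dots\ge b_n$ be the eigenvalues of $B$. For $z>b_1$ define
$$m(z)=\frac1n\sum_i\frac1{z-b_i},\qquad s(z)=\frac1n\sum_i\frac1{(z-b_i)^2}.$$
We first show that, with probability at least $1-e^{-u}$,
$$m(z)\le1+2\sqrt{us(z)/n}\qquad\text{for all }z>\Lambda.\tag3$$

Consider the deterministic set of $z>b_1$ with $m(z)\ge1+2\sqrt{us(z)/n}$. If it is empty, (3) holds because $\Lambda\ge b_1$. Otherwise it has a largest element $z_0$, since $m(z)\to0$ as $z\to\infty$. By (F1), $w_0^\top(z_0I-B)^{-1}w_0\ge1$ with probability at least $1-e^{-u}$. Then $z_0I-B_0$ is not positive definite, so $\Lambda\ge z_0$, and (3) follows.

Fix $w_0$ satisfying (3). Put
$$z=\Lambda+\delta/2,\qquad\lambda=\Lambda+\delta,\qquad\kappa=\frac1{n\delta},\qquad\Gamma=m(z)-m(\lambda).$$
Since $z-b_i\le\lambda-b_i\le2(z-b_i)$,
$$\Gamma=\frac\delta{2n}\sum_i\frac1{(z-b_i)(\lambda-b_i)}\ge\max\Big\{\frac\delta2s(\lambda),\ \frac\delta4s(z)\Big\}.$$
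So (3) gives $m(z)\le1+4\sqrt{u\kappa\Gamma}\le1+\Gamma/2+8u\kappa$, that is,
$$m(\lambda)\le1-\Gamma/2+8u\kappa.\tag4$$

Let $R=(\lambda I-B_0)^{-1}$, so that $\|R\|=1/\delta$. By interlacing, the $i$-th eigenvalue of $B_0$ is at most $b_{i-1}$ for $i\ge2$. Hence
$$\frac{\operatorname{Tr}R}n\le m(\lambda)+\kappa,\qquad\frac{\|R\|_F^2}{n^2}\le\frac{s(\lambda)}n+\kappa^2\le\kappa(2\Gamma+\kappa).$$
By (F1), with probability at least $1-e^{-u}$ over $g$,
$$g^\top Rg\le m(\lambda)+\kappa+2\sqrt{u\kappa(2\Gamma+\kappa)}+2u\kappa\le m(\lambda)+\frac\Gamma2+\frac54\kappa+6u\kappa .$$
By (4), this is at most $1+(14u+5/4)\kappa\le1+16u\kappa$. $\square$

## B. Proofs of Lemmas from Section 5

### B.1. Proof of Lemma 2

We maintain a symmetric estimate $\hat S$, initially zero. In blocks with respect to the range of $P$ and its complement, write
$$E=S-\hat S=\begin{pmatrix}E_1&E_2^\top\\E_2&E_3\end{pmatrix}.$$
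The lower right block of $\hat S$ is never changed, so $0\preceq E_3\preceq I$.

For $\theta\le1$, call $\hat S$ *$\theta$-good* if $\lambda_1(\pm E+2P)\le2+\theta$ for both signs. The initial estimate is $1$-good. For a $\theta$-good estimate, both matrices $(2+\theta)I-2P\mp E$ are positive semidefinite. This gives
$$\|E_1\|\le\theta,\qquad\|E_2\|^2\le\|\theta I-E_1\|\,\|(2+\theta)I-E_3\|\le6\theta.\tag5$$

While $\theta\ge12\rho$, we halve $\theta$ by a perceptron-type loop. Query both matrices $\pm E+2P$. If both returned values are at most $2+\theta/2-\rho$, the estimate is $\theta/2$-good and the loop ends.

Otherwise, for some sign $\varsigma$, the returned vector $x=(y,z)$ satisfies
$$x^\top(\varsigma E+2P)x\ge2+\theta/2-3\rho\ge2+\theta/4 .$$
Since $\|y\|^2+\|z\|^2=1$ and $\|E_3\|\le1$,
$$\varsigma\,(y^\top E_1y+2z^\top E_2y)\ge\theta/4+\|z\|^2 .$$
Update $\hat S$ so that $E_1\leftarrow E_1-\varsigma\frac\theta4yy^\top$ and $E_2\leftarrow E_2-\varsigma zy^\top$, and repeat.

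The potential $\Psi=\frac4\theta\|E_1\|_F^2+2\|E_2\|_F^2$ changes in each update by
$$-2\varsigma(y^\top E_1y+2z^\top E_2y)+\tfrac\theta4\|y\|^4+2\|y\|^2\|z\|^2\le-\theta/4 .$$
By (5), $\Psi\le16k\theta$ when the loop starts. So the loop makes at most $64k$ updates.

After $O(\ln(1/\rho))$ halvings we have $\theta<12\rho$. Then (5) gives $\|EP\|^2\le7\theta<100\rho$. $\square$

### B.2. Proof of Lemma 3

Let $G$ be the initial Gaussian matrix, and put $\delta=10\sqrt\rho$, so that $L\delta\le1/3$. Each step multiplies $Y$ by $F+E_i$, where $E_i=(\hat S-S)P$ has norm at most $\delta$. Since $F\succeq I$, these factors are invertible, and $\|E_i\|_{2L}\le\delta\|F\|_{2L}$.

Expand the product $(F+E_L)\cdots(F+E_1)$. By Hölder's inequality for Schatten norms, a term with $j$ error factors has Frobenius norm at most $\delta^j\|F\|_{2L}^L=\delta^j\|F^L\|_F$. So the final block satisfies
$$\|Y-F^LG\|_F\le\big((1+\delta)^L-1\big)\|F^L\|_F\|G\|\le2L\delta\,\|F^L\|_F\|G\|.\tag6$$
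This holds pointwise, however the errors depend on $G$.

Define
$$U=\frac{F^LG}{\sqrt k\,\|F^L\|_F},\qquad U'=\frac Y{\sqrt k\,\|F^L\|_F},\qquad V=\frac Y{\|Y\|_F}.$$
Then $\mathbb EUU^\top=X$ and $\mathbb Exx^\top=\mathbb EVV^\top$. Since $\|V-U'\|_F=|1-\|U'\|_F|$,
$$\|V-U\|_F\le\big|1-\|U\|_F\big|+2\|U'-U\|_F .$$
The first term has second moment at most $\operatorname{Var}\|U\|_F^2=2\operatorname{Tr}(X^2)/k\le2/k$. For the second, use (6) and $\mathbb E\|G\|^2=O(n+k)$. Together these give
$$\mathbb E\|V-U\|_F^2=O\big(1/k+L^2\rho\,(1+n/k)\big)=O(\gamma^2).$$
Finally, $|A\bullet(VV^\top-UU^\top)|\le\|V-U\|_F(1+\|U\|_F)$ and $\mathbb E\|U\|_F^2=1$. The claim follows by Cauchy–Schwarz. $\square$

### B.3. Proof of Lemma 4

Let $r=2L+1$. An epoch of length $\beta T$ replaces $F$ by $F+B$, where $B$ is the sum of its matrices divided by $T$. We have $0\preceq B\preceq\beta I$ and $r\beta\le3\gamma\le1$. Since $F\succeq I$, also $\|B\|_r\le\beta\|F\|_r$.

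Expand $\operatorname{Tr}(F+B)^r$, and bound every term with at least two factors $B$ by Hölder's inequality. As $(1+\beta)^r-1-r\beta\le r^2\beta^2$,
$$\operatorname{Tr}(F+B)^r\le(1+r^2\beta^2)\operatorname{Tr}F^r+r\operatorname{Tr}(F^{r-1})\,X\bullet B .$$
Take $r$-th roots, using $(1+y)^{1/r}\le1+y/r$. Since $\operatorname{Tr}F^{r-1}\le n^{1/r}\|F\|_r^{r-1}$ and $\|F\|_r\le2n^{1/r}$,
$$\|F+B\|_r\le\|F\|_r+n^{1/r}\big(X\bullet B+6\gamma\beta\big).$$
Sum this over the epochs, whose values of $\beta$ add up to $1$. With $\lambda=\lambda_1(S_{T+1})/T\le1$, we get
$$1+\lambda\le n^{1/r}\Big(1+\frac1T\sum_tA_t\bullet X_t+6\gamma\Big).$$
The lemma follows because $n^{-1/r}(1+\lambda)\ge1+\lambda-2\ln(n)/r\ge1+\lambda-\gamma$. $\square$
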